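# Optimal Sample Exponents for Inferring Juntas from Uniform Examples with Known Attribute Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be an unknown Boolean function of $n$ attributes, at most $d<n$ of which are relevant. We observe uniformly random inputs with their labels, after each attribute has been flipped independently with a known probability $\delta<1/2$. Put $\rho=1-2\delta$. We show that the worst-case number of examples needed to identify $f$ is

$$\max\Big\{\frac{4}{1+\rho^2},\frac1{\rho^2}\Big\}^{d}\,\ln n\;+\;\max\Big\{\frac2\rho,\frac1{\rho^2}\Big\}^{d}$$

up to a factor $2^{O(\sqrt{d\log d})}$. A corresponding formula holds when each attribute has its own known error probability. The lower bound uses a large family of functions with the same low-order Fourier coefficients. The upper bound is attained by exhaustive search, and its proof rests on the reverse Minkowski theorem.

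If only upper bounds on the error probabilities are known, the same number of examples still reveals the relevant attributes. The function itself can then be out of reach. We construct two functions that differ on $1/16$ of all inputs but yield identically distributed examples under two vectors of error probabilities of size $O(1/d)$.

## 1 Introduction

A classification of records with many attributes is often governed by a few of them, and the recorded attribute values are often unreliable. Arpe and Reischuk [1] showed that simple ranking strategies find the $d$ relevant ones among $n$ attributes from $O(\log n)$ examples, provided that a certain statistic separates them from the others by a gap $\varepsilon$. If each attribute is flipped with probability at most $\varepsilon/12$, their sample bound grows by a factor of about four, and the error probabilities need not be known. Their information-theoretic lower bound is $\Omega(2^{d/2})$ and does not involve the noise.

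To see how far such results can be extended, we allow all concepts with at most $d$ relevant attributes (*$d$-juntas*), all error probabilities below $1/2$, and all algorithms regardless of running time. Inputs are uniformly distributed throughout. We ask two questions:

1. How many disturbed examples are needed to infer the concept, that is, the relevant attributes together with the base function on them?
2. What can still be inferred if the error probabilities are not known exactly?

Suppose for the moment that every attribute is flipped with the same known probability $\delta$, and let $\rho=1-2\delta$. For $n>d$, our answer to the first question is $a^d\ln n+b^d$ up to a factor $2^{O(\sqrt{d\log d})}$, with the following bases.

| error probability | $a$ | $b$ |
|---|---|---|
| $0\le\delta\le(3-\sqrt3)/6\approx0.211$ | $4/(1+\rho^2)$ | $2/\rho$ |
| $(3-\sqrt3)/6\le\delta\le1/4$ | $1/\rho^2$ | $2/\rho$ |
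| $1/4\le\delta<1/2$ | $1/\rho^2$ | $1/\rho^2$ |

The main point is the term $(2/\rho)^d$. For fixed $0<\delta<1/4$, it dominates unless $n$ is doubly exponential in $d$. No single pair of concepts accounts for it, since any two can be told apart with $O(a^d)$ examples.

Section 3 contains the lower bounds. The term $a^d\ln n$ is needed even for the relevant attributes alone. Since $a>2$ for $\delta>0$, every fixed noise rate costs a factor exponential in $d$. Thus the constant overhead of [1] does not extend to this generality.

In Section 4 we regard differences of concepts as vectors of a lattice whose metric is given by the noise. We show that this lattice has no dense sublattices. The reverse Minkowski theorem of Regev and Stephens-Davidowitz [13] then limits the number of its short vectors. In Section 5 this gives the matching upper bound, for arbitrary known error probabilities $\delta_1,\dots,\delta_n$.

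Section 6 treats the second question. Upper bounds on the error probabilities suffice to infer the relevant attributes within the same sample bound. They do not suffice to infer the base function, even approximately and from arbitrarily many examples.

Product attribute noise was introduced by Goldman and Sloan [8], who proved impossibility results for unknown error probabilities in the distribution-free setting. The work closest to ours is by Bshouty, Jackson, and Tamon [5] and by Arpe and Reischuk [2]. The former relate uniform-distribution learning to a noisy distance between pairs of concepts and prove exponential lower bounds for parities. The latter give Fourier algorithms for juntas with sample size polynomial in $\log n$, $2^d$ and $\rho^{-d}$.

To our knowledge, the base of the exponential was not known for any $0<\delta<1/4$, even when $n=d$. In that case, counting and the parity functions show that it is at least $\max\{2,\rho^{-2}\}$. Inverting the noise gives the upper bound $1+\rho^{-2}$, and rounding Fourier coefficients level by level gives $\max\{4,\rho^{-2}\}$. For $\delta=1/5$, these standard arguments leave the interval $[25/9,\,34/9]$, and we show that the answer is $10/3$.

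The related problem of noisy population recovery has been solved up to constant factors in the exponent [7, 12]. Beretta, Harms, and Koch [4] determine the sample complexity of approximate feature selection without noise.

## 2 Preliminaries

Let $2\le d\le n$ and $[n]=\{1,\dots,n\}$. For $g:\{0,1\}^n\to\mathbb R$, let $V^+(g)$ be the set of indices of the attributes on which $g$ depends. We write labels as $\pm1$. Let $\mathcal C$ be the class of all concepts $f:\{0,1\}^n\to\{-1,1\}$ with $|V^+(f)|\le d$.

Fix $\delta=(\delta_1,\dots,\delta_n)\in[0,1/2)^n$, with the attributes numbered so that $\delta_1\ge\dots\ge\delta_n$. A *$\delta$-disturbed example* for $f$ is a pair $(z;y)$ generated as follows. Draw $x\in\{0,1\}^n$ uniformly, set $y=f(x)$, and obtain $z$ by flipping each $x_i$ independently with probability $\delta_i$. Different examples are independent.

**Definition 1** Let $m_{\rm con}$ be the least $m$ for which some randomized algorithm, given $n$, $d$, $\delta$ and $m$ disturbed examples for any $f\in\mathcal C$, outputs $f$ with probability at least $3/4$. Define $m_{\rm att}$ in the same way with output $V^+(f)$.

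Clearly $m_{\rm att}\le m_{\rm con}$.

**Definition 2** For $i\in[n]$, let $\rho_i=1-2\delta_i$ and
$$a_i=\max\Big\{\frac4{1+\rho_i^2},\frac1{\rho_i^2}\Big\},\qquad b_i=\max\Big\{\frac2{\rho_i},\frac1{\rho_i^2}\Big\}.$$
For $d\le j\le n$, let $A_j=a_1\cdots a_{d-1}\,a_j$. Finally, let
$$A=\max_{d<j\le n}A_j\ln j\qquad\text{and}\qquad B=b_1\cdots b_d,$$
with $A=0$ if $n=d$.

The sequences $(a_i)$ and $(b_i)$ are nonincreasing, and
$$2\le a_i\le b_i\le 2\rho_i^{-2},\qquad A_j\le A_d\le B. \tag{1}$$

Expectations of functions on $\{0,1\}^n$ refer to the uniform distribution. We put $\|g\|^2=\mathrm E[g^2]$, $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, $\hat g(S)=\mathrm E[g\chi_S]$, and $\rho_S=\prod_{i\in S}\rho_i$. The *noise operator*
$$Tg=\sum_{S\subseteq[n]}\rho_S\,\hat g(S)\,\chi_S$$
averages $g$ over random flips, so $|g|\le1$ implies $|Tg|\le1$. In a disturbed example $(z;y)$ for $f$,
$$z\text{ is uniform and }\ \mathrm E[y\mid z]=Tf(z). \tag{2}$$

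If $g$ and $h$ depend on disjoint sets of attributes, then $T(gh)=Tg\cdot Th$ and $\|T(gh)\|=\|Tg\|\,\|Th\|$. For a single attribute, $\|T\chi_{\{i\}}\|^2=\rho_i^2$ and $\|Tx_i\|^2=(1+\rho_i^2)/4$.

Writing $x^{\oplus i}$ for $x$ with the $i$-th bit flipped, we define the *$i$-th odd part* of $g$ by
$$g^{(i)}(x)=\tfrac12\big(g(x)-g(x^{\oplus i})\big)=\sum_{S\ni i}\hat g(S)\chi_S(x).$$
It is nonzero exactly if $i\in V^+(g)$, and $\|Tg^{(i)}\|\le\|Tg\|$. For a concept $g$, it takes values in $\{-1,0,1\}$.

All constants hidden in $O(\cdot)$ are absolute.

## 3 Lower Bounds

### 3.1 Statistical Tools

**Fact 1 ([10])** Let $c_1,\dots,c_k\in[-1,1]$ with $k\le\ell$, and let $\epsilon_1,\dots,\epsilon_k$ be independent uniform signs. Then $\Pr(\sum_i\epsilon_ic_i\ge\tau)\le e^{-\tau^2/(2\ell)}$ for all $\tau>0$.

We also need a standard $\chi^2$-version of Fano's inequality.

**Lemma 1** *Let $f_1,\dots,f_K\in\mathcal C$ with $K\ge2$, and let $\phi:\{0,1\}^n\to[-1,1]$ satisfy*
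$$\mathrm E\left[\frac{(Tf_k-\phi)^2}{1-\phi^2}\right]\le\kappa\qquad\text{for all }k,$$
*where $0/0=0$ and $c/0=\infty$ for $c>0$. Let $O_1,\dots,O_K$ be pairwise disjoint sets of outputs. Suppose that, for each $k$, an algorithm given $m$ disturbed examples for $f_k$ produces an output in $O_k$ with probability at least $3/4$. Then $m\ge(\ln K)/(6\kappa)$.*

*Proof:* By (2), an example for $f_k$ has distribution $p_k(z;y)=2^{-n-1}(1+y\,Tf_k(z))$. Let $p_0(z;y)=2^{-n-1}(1+y\,\phi(z))$. Then
$$\sum_{z,y}\frac{p_k(z;y)^2}{p_0(z;y)}=1+\mathrm E\left[\frac{(Tf_k-\phi)^2}{1-\phi^2}\right]\le e^\kappa .$$
Let $q_k$ be the probability of an output in $O_k$ when the $m$ examples are drawn from $p_0$. The Cauchy–Schwarz inequality gives $(3/4)^2\le e^{m\kappa}q_k$. Since $\sum_kq_k\le1$, we obtain $e^{m\kappa}\ge9K/16\ge K^{1/6}$. □

We call the noise *negligible* if $\delta_1<1/(4d)$. In that case $b_i=2/\rho_i$ for all $i$ and $\rho_1\cdots\rho_d\ge1/2$, so
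$$A_j\le B\le2^{d+1}. \tag{3}$$

If the noise is not negligible, then $1-\rho_1^2\ge2\delta_1\ge1/(2d)$. In that case we will choose $\phi=T(\chi_{\{1\}}g)$ with $|g|\le1$ and $1\notin V^+(g)$. Such a function satisfies $|\phi|\le\rho_1$, so Lemma 1 applies with
$$\kappa=2d\,\max_k\|Tf_k-\phi\|^2. \tag{4}$$

### 3.2 Hiding One Attribute

**Theorem 1** $m_{\rm att}\ge A/(48d^2)$.

*Proof:* Fix $j$ with $d<j\le n$. For a partition $[d-1]=P\cup Q$, to be chosen below, let $u=\prod_{i\in Q}x_i$ and
$$f_k=\chi_P\cdot(1-u+u\,\chi_{\{k\}})\quad(d\le k\le j),\qquad \phi=T\big(\chi_P\cdot(1-u)\big).$$
Each $f_k$ lies in $\mathcal C$, and $x_k$ is its only relevant attribute with index at least $d$. Hence these $K=j-d+1\ge2$ concepts have different sets of relevant attributes. Moreover $K^d\ge Kd\ge j$, so $\ln K\ge(\ln j)/d$. By Lemma 1, it is enough to achieve $\kappa\le8d/A_j$.

If the noise is not negligible, take $P=\{1\}\cup\{i<d\mid a_i=\rho_i^{-2}\}$. Then
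$$\|Tf_k-\phi\|^2=\rho_k^2\prod_{i\in P}\rho_i^2\prod_{i\in Q}\frac{1+\rho_i^2}4 .$$
Each $i$ with $1<i<d$ contributes the factor $1/a_i$. By (1), we have $\rho_1^2\le2/a_1$ and $\rho_k^2\le\rho_j^2\le2/a_j$. The product is therefore at most $4/A_j$, and (4) gives $\kappa\le8d/A_j$.

If the noise is negligible, note that an algorithm for disturbed examples yields one for undisturbed examples, which performs the flips itself. We may thus apply Lemma 1 with $T$ replaced by the identity, and we take $P=\emptyset$. Where $u=0$ we have $f_k=\phi$, and where $u=1$ we have $\phi=0$. Hence $\kappa=2^{1-d}$ is admissible, and this is at most $4/A_j$ by (3). □

### 3.3 Hiding the Base Function

The next construction uses the fact that few Fourier coefficients are damped much less than a typical one. Fixing all of them leaves a doubly exponential number of functions.

**Theorem 2** *Let $\tau=\sqrt{2d\ln(16d)}$. Suppose that for every $f\in\mathcal C$ with $V^+(f)\subseteq[d]$, an algorithm given $m$ disturbed examples outputs, with probability at least $3/4$, a function that differs from $f$ on less than $1/8$ of all inputs. Then*
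$$m\ge\frac{B}{1536\,d\,2^{\tau}}.$$
*In particular, this is a lower bound on $m_{\rm con}$.*

*Proof:* Let $[d]=P\cup Q$ be a partition and $N=2^{|Q|}$. Choose a maximal family $\mathcal G$ of functions $\{0,1\}^Q\to\{-1,1\}$ any two of which differ in at least $N/4$ points. By Fact 1, at most a fraction $e^{-N/8}$ of all functions differ from a given one in fewer than $N/4$ points. Hence $|\mathcal G|\ge e^{N/8}$. The concepts $\chi_Pg$ with $g\in\mathcal G$ have pairwise disjoint sets of acceptable outputs.

If the noise is negligible, take $Q=[d]$, $\phi=0$ and $\kappa=1$. Lemma 1 and (3) give $m\ge2^d/48\ge B/96$.

Otherwise take $P=\{1\}\cup\{i\le d\mid\rho_i<1/2\}$. Call $S\subseteq Q$ *visible* if $\rho_S^2>2^\tau\rho_Q$. For a uniformly random $S\subseteq Q$,
$$\log_2(\rho_S^2/\rho_Q)=\sum_{i\in Q}\epsilon_i\log_2\rho_i$$
with independent uniform signs $\epsilon_i$, and $|\log_2\rho_i|\le1$ for $i\in Q$. By Fact 1, at most $Ne^{-\tau^2/(2d)}=N/(16d)$ sets are visible.

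Each coefficient $\hat g(S)$ takes at most $N+1\le e^d$ values. The visible coefficients together thus take at most $e^{N/16}$ values. Consequently, there are $K\ge e^{N/16}>1$ functions $g_1,\dots,g_K\in\mathcal G$ that agree in all visible coefficients.

Put $f_k=\chi_Pg_k$ and $\phi=Tf_1$. By Parseval's identity,
$$\|Tf_k-\phi\|^2=\rho_P^2\sum_{S\text{ not visible}}\rho_S^2\,\big(\hat g_k(S)-\hat g_1(S)\big)^2\le4\cdot2^\tau\rho_P^2\,\rho_Q .$$
Lemma 1 and (4) now give
$$m\ge\frac{N/16}{48\,d\,2^\tau\rho_P^2\,\rho_Q}=\frac1{768\,d\,2^\tau}\prod_{i\in P}\frac1{\rho_i^2}\prod_{i\in Q}\frac2{\rho_i}.$$
Each $i>1$ contributes the factor $b_i$, and $\rho_1^{-2}\ge b_1/2$ by (1). □

## 4 From Concepts to Lattices

As we will see in Section 5, the probability that a wrong concept $g$ fits $m$ examples as well as the target $f$ is exponentially small in $m\|T(f-g)\|^2$. There are $2^{2^d}$ candidates on each set of $d$ attributes, and treating all of them like the closest one would lose an exponential factor. We therefore have to bound the sum of these probabilities directly.

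### 4.1 Facts on Lattices

For a lattice $M$ in a Euclidean space with norm $|\cdot|$, let $D(M)$ be the determinant of the Gram matrix of a basis of $M$. Sublattices may have any rank.

**Fact 2 (Stuhler [14], Grayson [9])** Among the nonzero sublattices $M$ of a nonzero lattice, the quantity $D(M)^{1/\operatorname{rank}M}$ attains its minimum, and one of the minimizers contains all the others.

**Fact 3 (Reverse Minkowski theorem [13])** Let $L$ be a lattice of rank $N$ such that $D(M)\ge1$ for all nonzero sublattices $M\subseteq L$. Then $\sum_{v\in L}e^{-\pi t^2|v|^2}\le3/2$ for all $t\ge10(\log_2N+2)$.

The last fact follows from Poisson summation, see for example Banaszczyk [3].

**Fact 4** For every lattice $L$, every vector $w$ of the ambient space and every $s>0$,
$$\sum_{v\in L}e^{-s|v-w|^2}\le\sum_{v\in L}e^{-s|v|^2}.$$

### 4.2 The Lattice of Integer-Valued Functions

For $J\subseteq[n]$, let $L_J$ be the set of integer-valued functions $g$ with $V^+(g)\subseteq J$. With the norm $g\mapsto\|Tg\|$, this is a lattice of rank $2^{|J|}$. It is the tensor product of the rank-two lattices $L_{\{i\}}$, $i\in J$.

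We first bound the length of its shortest vectors. This is an easy case of Kitaoka's results on tensor products [11, Chapter 7].

**Lemma 2** *Every nonzero $g\in L_J$ satisfies $\|Tg\|^2\ge\prod_{i\in J}a_i^{-1}$.*

*Proof:* We use induction on $|J|$. The case $J=\emptyset$ is clear. Let $i\in J$, and let $g_0,g_1$ be the subfunctions of $g$ with $x_i=0$ and $x_i=1$. Then
$$\|Tg\|^2=\tfrac14\|T(g_0+g_1)\|^2+\tfrac{\rho_i^2}4\|T(g_0-g_1)\|^2 .$$
Let $\mu$ be the bound for $J\setminus\{i\}$. If both $g_0+g_1$ and $g_0-g_1$ are nonzero, the right-hand side is at least $\mu(1+\rho_i^2)/4$. Otherwise one of them is zero and the other equals $2g_0\neq0$, so the right-hand side is at least $\mu\rho_i^2$. □

In particular, a nonzero integer-valued function $h$ with $|V^+(h)|\le d$ satisfies
$$\|Th\|^2\ge1/A_j\qquad\text{for }j=d\text{ and for every }j\in V^+(h)\text{ with }j>d. \tag{5}$$

For sublattices of arbitrary rank, $b_i$ takes the place of $a_i$. The following statement can also be derived from work of Coulangeon and Nebe [6] on tensor products of lattices with multiplicity-free group actions. Our direct proof shares with theirs the use of symmetry through Fact 2.

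**Proposition 1** *Every sublattice $M\subseteq L_J$ of rank $r\ge1$ satisfies $D(M)\ge\prod_{i\in J}b_i^{-r}$.*

*Proof:* For $\sigma\in(0,1]^J$, let $T_\sigma$ and $D_\sigma$ be defined like $T$ and $D$, with $\sigma_i$ in place of $\rho_i$. We first show that
$$D_\sigma(M)\ge\prod_{i\in J}(\sigma_i/2)^{\operatorname{rank}M} \tag{6}$$
for all nonzero sublattices $M$ and all $\sigma\in[1/2,1]^J$.

*Step 1: $\sigma\in\{1/2,1\}^J$.* Consider a single attribute. If $\sigma_i=1$, use the coordinates $\xi_0=g(0)$, $\xi_1=g(1)$. If $\sigma_i=1/2$, use $\xi_0=g(0)+g(1)$, $\xi_1=g(0)$. Both choices identify the integer-valued functions with $\mathbb Z^2$, and $\|T_\sigma g\|^2$ equals
$$\tfrac12\big(\xi_0^2+\xi_1^2\big)\qquad\text{and}\qquad\tfrac14\big(\xi_0^2+(\xi_1-\tfrac12\xi_0)^2\big),$$
respectively. In both cases this is $(\sigma_i/2)\,|U_i\xi|^2$, where $U_i$ is lower triangular with unit diagonal and $|\cdot|$ is the standard Euclidean norm. Taking Kronecker products, we identify $L_J$ with $\mathbb Z^{2^{|J|}}$ in such a way that
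$$\|T_\sigma g\|^2=|U\xi|^2\prod_{i\in J}(\sigma_i/2),$$
where $U$ is again lower triangular with unit diagonal.

Choose a basis of $M$ in echelon form, so that the first nonzero entries of the basis vectors lie in different positions. Multiplication by $U$ changes neither the position nor the value of a first nonzero entry. The matrix of the transformed basis vectors therefore has a maximal minor that is a nonzero integer. By the Cauchy–Binet formula, its Gram determinant is at least $1$. This proves (6) in the present case.

*Step 2: $\sigma\in[1/2,1]^J$.* Let $M^*$ be the largest minimizer from Fact 2 for the norm $\|T_\sigma\cdot\|$. It suffices to prove (6) for $M^*$.

The shifts $g\mapsto g(\cdot\oplus z)$ are isometric automorphisms of $L_J$. They map minimizers to minimizers, so they preserve $M^*$ and its real span. The map $g\mapsto\hat g(S)\chi_S=\mathrm E_z[\chi_S(z)\,g(\cdot\oplus z)]$ is a linear combination of shifts. Hence the span of $M^*$ has a basis $\{\chi_S\mid S\in\mathcal F\}$ for some family $\mathcal F$ of subsets of $J$.

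Now keep $M^*$ fixed, and let $\omega$ range over $[1/2,1]^J$. The operator $T_\omega$ acts diagonally on this basis, so
$$D_\omega(M^*)=D_{(1,\dots,1)}(M^*)\prod_{S\in\mathcal F}\prod_{i\in S}\omega_i^2 .$$
It follows that
$$\ln D_\omega(M^*)-\operatorname{rank}(M^*)\sum_{i\in J}\ln(\omega_i/2)$$
is an affine function of $(\ln\omega_i)_{i\in J}$. By Step 1, it is nonnegative at all corners of the box $[-\ln2,0]^J$. It is therefore nonnegative on the whole box, and in particular for $\omega=\sigma$. This completes the proof of (6).

*Step 3: arbitrary $\rho_i$.* Let $\sigma_i=\max\{\rho_i,1/2\}$ and $c=\prod_{i\in J}(\rho_i/\sigma_i)^2$. Since $\rho_i\le\sigma_i$, comparing Fourier coefficients gives $\|Tg\|^2\ge c\,\|T_\sigma g\|^2$ on the real span of $L_J$. Hence $D(M)\ge c^rD_\sigma(M)$. The claim follows from (6) and the identity $(\rho_i/\sigma_i)^2\cdot\sigma_i/2=1/b_i$. □

### 4.3 Summing over All Candidates

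For $0<\eta<1$, define $s(\eta)=s_1+s_2$ by
$$s_1=100\pi(d+2)^2B,\qquad s_2=(2d+4)(A+B\ln d)+A_d\ln(1/\eta).$$
Thus $s(\eta)=O(dA+d^2B+A_d\ln(1/\eta))$. Let $\mathcal H$ be the set of nonzero functions $h:\{0,1\}^n\to\{-1,0,1\}$ with $|V^+(h)|\le d$.

**Lemma 3** *Let $s\ge s(\eta)$.*

*(a) For every $f\in\mathcal C$, we have $\sum_{g\in\mathcal C\setminus\{f\}}e^{-s\|T(g-f)\|^2}\le\eta$.*

*(b) We have $\sum_{h\in\mathcal H}e^{-s\|Th\|^2}\le\eta/d$.*

*Proof:* Let $|J|=d$. Since $\prod_{i\in J}b_i\le B$, Proposition 1 shows that $L_J$, scaled by $\sqrt B$, satisfies the hypothesis of Fact 3. Together with Fact 4, this gives
$$\sum_{g\in L_J}e^{-s_1\|T(g-w)\|^2}\le\tfrac32$$
for every $w:\{0,1\}^n\to\mathbb R$.

For $d\le j\le n$, we have $s_2/A_j\ge(2d+4)\ln j+\ln(1/\eta)$ by (1) and the definition of $A$. Consequently,
$$\sum_{\substack{g\in L_J\\ \|T(g-w)\|^2\ge1/A_j}}e^{-s\|T(g-w)\|^2}\le\tfrac32\,\eta\,j^{-2d-4}. \tag{7}$$

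For (a), assign to each $g\ne f$ the largest element $j$ of $\{d\}\cup(V^+(g)\setminus V^+(f))$. We claim that
$$\|T(g-f)\|^2\ge1/A_j. \tag{8}$$
If $V^+(g)\subseteq V^+(f)$, then $j=d$, and we apply (5) to $g-f$. Otherwise, let $i$ be the largest element of $V^+(g)\setminus V^+(f)$. Then $(g-f)^{(i)}=g^{(i)}\in\mathcal H$, and (8) follows by applying (5) to $g^{(i)}$.

A concept $g$ assigned to $j$ satisfies $V^+(g)\subseteq[j]\cup V^+(f)$. This set has at most $(2j)^d\le j^{2d}$ subsets of size $d$, and $g\in L_J$ for at least one such subset $J$. By (7) with $w=f$, the sum in (a) is at most $\frac32\eta\sum_{j\ge2}j^{-4}\le\eta$.

For (b), assign to $h$ the largest element $j$ of $\{d\}\cup V^+(h)$. Then $\|Th\|^2\ge1/A_j$ by (5), and $h\in L_J$ for one of the at most $j^d\le j^{2d}/d$ subsets $J\subseteq[j]$ of size $d$. Now apply (7) with $w=0$ and sum over $j$ as before. □

## 5 Robust Inference of the Concept

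When the error probabilities are known, we can compare the labels with the conditional expectation that each candidate predicts.

```
Algorithm Least Squares

input (z(k); y(k))_{k=1,...,m}, d, δ
for each g ∈ C do
    err(g) := Σ_k (y(k) − Tg(z(k)))²
output some g with minimum err(g)
```

**Theorem 3** *Given $\delta$ and $m\ge64\,s(\eta)$ many $\delta$-disturbed examples for $f\in\mathcal C$,* LEAST SQUARES *outputs $f$ with probability at least $1-\eta$.*

*Proof:* Fix $g\ne f$ and let $\Delta=\|T(f-g)\|^2$. For an example $(z;y)$, put
$$Z=(y-Tg(z))^2-(y-Tf(z))^2=\big(Tf(z)-Tg(z)\big)\big(2y-Tf(z)-Tg(z)\big).$$
By (2), $\mathrm E[Z]=\Delta$. Moreover $|Z|\le4\,|Tf(z)-Tg(z)|\le8$, so $\mathrm E[Z^2]\le16\Delta$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathrm E[e^{-Z/32}]\le1-\frac\Delta{32}+\frac{16\Delta}{1024}\le e^{-\Delta/64}.$$
The difference $\mathrm{err}(g)-\mathrm{err}(f)$ is a sum of $m$ independent copies of $Z$. By Markov's inequality, it is nonpositive with probability at most $e^{-m\Delta/64}$. Lemma 3(a) bounds the sum of these probabilities by $\eta$. □

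Theorems 1, 2 and 3 together give our main result.

**Theorem 4** *For uniformly distributed inputs, all $2\le d\le n$, and all known error probabilities $\delta\in[0,1/2)^n$,*
$$2^{-O(\sqrt{d\log d})}\,(A+B)\;\le\;m_{\rm con}\;\le\;O(dA+d^2B).$$

**Corollary 1 (Equal error probabilities)** *Suppose that all attributes have the same known error probability, and write $\rho,a,b$ for the common values of $\rho_i,a_i,b_i$.*

*(a) For $n>d$, the number $m_{\rm con}$ equals $a^d\ln n+b^d$ up to a factor $2^{O(\sqrt{d\log d})}$.*

*(b) If $\rho$ is fixed and $d\to\infty$ with $n\ge d$ and $\ln n=2^{o(d)}$, then*
$$m_{\rm con}^{1/d}\to\max\{2/\rho,\;1/\rho^2\}.$$

Part (b) includes the case $n=d$, where $\mathcal C$ consists of all Boolean functions. By Theorem 2, the limit stays the same if we only ask for a hypothesis with error below $1/8$.

By (8) and the proof of Theorem 3, any two given concepts can be distinguished with $O(a^d)$ examples. For error probabilities strictly between $0$ and $1/4$ we have $a<b$. In this range, inference is thus exponentially harder than distinguishing the closest pair.

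## 6 Unknown Error Probabilities

As in [1], we now assume that the true error probabilities $\delta_i'$ are unknown. The algorithm is only given bounds $\delta_i\ge\delta'_i$. The operator $T$ and the numbers $A$, $B$ and $s(\eta)$ continue to refer to $\delta$.

### 6.1 Inferring the Relevant Attributes

An attribute is relevant exactly if the corresponding odd part of the concept is nonzero. We test the labels for correlation with every possible odd part.

```
Algorithm Odd Part Scan

input (z(k); y(k))_{k=1,...,m}, d, δ
for i = 1 to n do
    if some h ∈ H with h^(i) = h satisfies
           (1/m) Σ_k y(k)·Th(z(k)) ≥ ‖Th‖²/2
    then output x_i
```

**Theorem 5** *Let $0\le\delta_i'\le\delta_i$ for all $i$. Given $\delta$ and $m\ge16\,s(\eta)$ many $\delta'$-disturbed examples for $f\in\mathcal C$,* ODD PART SCAN *outputs exactly the relevant attributes with probability at least $1-\eta$.*

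*Proof:* Fix a pair $(i,h)$ with $h\in\mathcal H$ and $h^{(i)}=h$. Let $\Delta=\|Th\|^2$, and let $Z=y\,Th(z)$ for an example $(z;y)$. Then $|Z|\le1$ and $\mathrm E[Z^2]=\Delta$. With $\rho_i'=1-2\delta_i'\ge\rho_i$, we have
$$\mathrm E[Z]=\sum_{S\ni i}\rho'_S\,\rho_S\,\hat f(S)\,\hat h(S).$$

If $x_i$ is irrelevant, then $\mathrm E[Z]=0$, and so $\mathrm E[e^{Z/4}]\le e^{\Delta/16}$. By Markov's inequality, the pair passes the test with probability at most $e^{m(\Delta/16-\Delta/8)}=e^{-m\Delta/16}$.

If $x_i$ is relevant, consider $h=f^{(i)}$. Then $\mathrm E[Z]\ge\Delta$, and so $\mathrm E[e^{-Z/4}]\le e^{-3\Delta/16}$. This pair fails the test with probability at most $e^{m(-3\Delta/16+\Delta/8)}=e^{-m\Delta/16}$.

The algorithm errs only if one of these events occurs. Each $h\in\mathcal H$ belongs to at most $d$ pairs, since $h^{(i)}=h$ forces $i\in V^+(h)$. By Lemma 3(b), the error probability is at most $\eta$. □

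**Corollary 2** *For equal error probabilities and $n>d$,*
$$\frac{a^d\ln n}{48d^2}\le m_{\rm att}\le O(d\,a^d\ln n+d^2b^d),$$
*and the upper bound remains valid if the true error probabilities are smaller and unknown.*

The two bounds agree up to a polynomial in $d$ if the error probability is at least $1/4$, or if $\ln n\ge(b/a)^d$. In the remaining cases they differ by at most a further factor $(b/a)^d\le(2/\sqrt3)^d$.

### 6.2 Two Indistinguishable Concepts

The assumption of known error probabilities cannot be dropped from Theorem 4, even for very weak noise. In the following theorem, the error probabilities are not sorted.

**Theorem 6** *For every integer $t\ge1$, there are concepts $f,g$ on $16t$ attributes and vectors $\delta',\delta''\in[0,1/(7t)]^{16t}$ such that*

*(a) $f$ and $g$ differ on exactly $1/16$ of all inputs, and*

*(b) $\delta'$-disturbed examples for $f$ and $\delta''$-disturbed examples for $g$ have the same distribution.*

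*Proof:* First let $t=1$. We index the attributes by the elements of $W=\mathrm{GF}(2)^4$. Let $F:W\to\{-1,1\}$ be the bent function $F(v)=(-1)^{v_1v_2+v_3v_4}$. Let $G$ agree with $F$ except that $G(0)=-1$. Their Fourier coefficients on $W$ are
$$\hat F(c)=\tfrac14F(c),\qquad\hat G(c)=\tfrac14F(c)-\tfrac18\qquad(c\in W).$$
Thus $\hat G(c)/\hat F(c)$ equals $1/2$ if $F(c)=1$, and $3/2$ if $F(c)=-1$.

For $x\in\{0,1\}^W$, let $\psi(x)=\sum_{v\in W}x_vv\in W$, and define
$$f(x)=\chi_W(x)\,F(\psi(x)),\qquad g(x)=\chi_W(x)\,G(\psi(x)).$$
Since $\psi$ is linear and surjective, (a) holds. With $S_c=\{v\in W\mid c\cdot v=0\}$, we have $\chi_W(x)(-1)^{c\cdot\psi(x)}=\chi_{S_c}(x)$. Hence
$$f=\sum_{c\in W}\hat F(c)\chi_{S_c},\qquad g=\sum_{c\in W}\hat G(c)\chi_{S_c}.$$

Let $\lambda_v=3^{-F(v)/4}$ for $v\ne0$, and $\lambda_0=\frac32\cdot3^{-1/4}$. All these numbers lie in $[3^{-1/4},3^{1/4}]$. Every $S_c$ contains $0$, and
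$$\sum_{v\in S_c}F(v)=8\hat F(0)+8\hat F(c)=2+2F(c).$$
Therefore
$$\prod_{v\in S_c}\lambda_v=\tfrac32\cdot3^{-(1+F(c))/2}=\hat G(c)/\hat F(c).$$

Now choose $\rho'_v=\min\{1,\lambda_v\}$ and $\rho''_v=\min\{1,1/\lambda_v\}$. Then $\rho'_v/\rho''_v=\lambda_v$, so $\rho'_{S_c}\hat F(c)=\rho''_{S_c}\hat G(c)$ for all $c$. By (2), this proves (b) for the error probabilities $(1-\rho_v')/2$ and $(1-\rho_v'')/2$.

For general $t$, replace each $x_v$ by the sum modulo $2$ of $t$ new attributes. Give these the parameters $(\rho_v')^{1/t}$ and $(\rho_v'')^{1/t}$, respectively. This preserves (a) and (b). All error probabilities are at most
$$\tfrac12\big(1-3^{-1/(4t)}\big)\le\frac{\ln3}{8t}<\frac1{7t}.\qquad\square$$

Consequently, an algorithm that knows only the bound $1/(7t)$ cannot reach error below $1/32$ with probability above $1/2$ for both concepts, whatever the sample size.

## 7 Conclusions and Further Research

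For uniform inputs and known product attribute noise, we have determined the number of examples needed to infer a $d$-junta, up to a factor subexponential in $d$. Unless $n$ is very large, each relevant attribute contributes the factor $\max\{2/\rho_i,1/\rho_i^2\}$. If only bounds on the error probabilities are known, the relevant attributes can still be inferred, but in general the base function cannot.

We have not determined the sample complexity of inferring the relevant attributes alone when the common error probability lies in $(0,1/4)$ and $\ln n$ is much smaller than $(b/a)^d$. We expect the lower bound of Corollary 2 to give the correct rate there.

Both of our algorithms take time doubly exponential in $d$. It is open whether the base $2/\rho$ can be reached in time $2^{O(d)}$ for every concept, even when $n=d$. Finally, Proposition 1 uses the invariance of the uniform distribution under shifts, so the biased input distributions considered in [1] will need a different argument.
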